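# Safe Almost Global Convergence from Pointwise Barrier Data: A Universal Law for Bracket-Generating Systems and Order Bounds for Analytic Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers built from a control Lyapunov function (CLF) and a control barrier function (CBF) read the barrier and its derivatives only at the current state. This paper asks when one such formula can handle all obstacle configurations, and how many derivatives it must read. We consider smooth control-affine systems with arbitrary drift, unconstrained inputs and an input matrix of constant rank, whose input fields span the state space with Lie brackets of length at most $\ell$. We construct one static law that reads $\ell$ derivatives and brings almost every safe state to the origin without leaving the safe set. It works for every smooth barrier with a regular zero level, a compact boundary layer, and a connected safe interior that contains the origin outside this layer. For a strict CBF, every trajectory is safe. Among laws that are real analytic over some ball of states, the number $\ell$ is optimal in two cases. Analytic fully actuated systems of dimension at least three need the barrier gradient, and the nonholonomic integrator needs the barrier Hessian.

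## I. Introduction

Safe control design usually starts from two certificates, a CLF for convergence [2] and a CBF for invariance [3]. They are combined pointwise, so the controller needs neither memory nor a map of the obstacles. The resulting system, however, may never reach its goal. It is therefore natural to ask whether this failure belongs to particular formulas or to pointwise synthesis itself.

CLF-CBF quadratic programs can create attracting undesired equilibria [4], and safety filters can also create limit cycles [5]. Mestres and Cortés [6] give inner estimates of the region of attraction. Yi, Koga, Gavrea and Atanasov [1] formulate the synthesis as a differential complementarity problem. They add an input in the null space of $\mathcal L_Gh$, which changes the motion without changing the rate of the barrier $h$. A large gain confines the undesired equilibria to a small part of the boundary, but the global behavior is examined only in simulation. Global guarantees in the literature use additional resources. Navigation functions [7] and rotational modulation [8] use a description of the obstacles. The sensor-based law in [9] assumes convexity and a curvature condition. Planar methods for general shapes use memory or randomized switching [10]–[12]. Rifford [13] constructs smooth almost globally stabilizing feedback for controllable driftless systems from a global Lyapunov function.

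The first contribution of this paper is one pointwise law that gives safe almost global convergence for every admissible barrier (Theorem 1). Admissible barriers, defined in Section III, describe smooth obstacles of any shape with compact boundary and connected free space. The system may be underactuated and may have drift, provided that its input fields have constant rank and satisfy a bracket condition. If the brackets fail to span on an open set, even a controller with a full map fails for some obstacle (Proposition 2).

The construction gives the null-space input of [1] a specific job. We place different controllers on successive levels of $h$, and the added input makes each transition between them expand volume. Unsuitable controllers then cannot trap a set of positive measure, while suitable ones shield the obstacle. Several ingredients are borrowed:

- Density functions and their use in blending controllers come from [14], [15].
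- Cutting off a potential to preserve divergence is Hopf's device [16], also used in [17].
- Searching a dense list of controllers is Mårtensson's idea [18].
- Inverting an underdetermined operator by differentiation follows Gromov [19].

The second contribution is an impossibility theorem for laws that are analytic over some ball of states and must handle all admissible barriers (Theorem 2). In dimension at least three, no such law can use the barrier value alone. For the nonholonomic integrator, none can use only the value and the gradient, whatever functions of the state it also uses. Theorem 3 shows that both bounds are attained within this class.

## II. Preliminaries

Consider the system

$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad n\ge2, \tag{1}$$

where $f$ and $G=[g_1,\dots,g_m]$ are smooth, meaning $C^\infty$. A vector field is *horizontal* if it takes values in the range of $G$. We write $G^\dagger$ for the pseudoinverse and $a_\pm=\max(\pm a,0)$.

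**Definition 1.** A *CLF controller* is a feedback $r$, smooth on $\mathbb R^n\setminus\{0\}$, such that $\nabla V^\top(f+Gr)<0$ there for some smooth, proper, positive-definite $V$.

**Definition 2.** A smooth function $h$ is a *strict CBF* if $\mathcal L_fh>0$ wherever $h=0$ and $\mathcal L_Gh=0$.

The assumption $\mathcal L_Gh\ne0$ in [1] implies strictness.

For a skew-symmetric matrix field $\Phi$, let $(\operatorname{div}\Phi)_i=\sum_j\partial_j\Phi_{ij}$. Then $\operatorname{div}\operatorname{div}\Phi=0$. We use the following known facts.

- **(F1)** A smooth divergence-free field on $\mathbb R^n$ equals $\operatorname{div}\Phi$ for a smooth skew $\Phi$. On a connected open set, a smooth compactly supported function with zero integral is the divergence of a smooth compactly supported field [20].
- **(F2)** The zero set of a nonzero real analytic function on an open convex set is a countable union of submanifolds of positive codimension. If it has codimension one, its complement is disconnected. This follows from its fundamental class modulo two [21] and Alexander duality. A closed countable union of submanifolds of codimension at least two disconnects no connected open set.
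- **(F3)** A smooth periodic linear system that is controllable over one period is exponentially stabilized by a periodic linear feedback [22]. By approximation, the feedback may be taken smooth.
- **(F4)** A smooth function on an open set can be approximated, together with finitely many derivatives, by an analytic function within any positive continuous tolerance [23].

## III. Problem Statement

**Assumption 1.** The rank of $G$ is constant. The fields $g_i$ and their iterated Lie brackets of length at most $\ell$ span $\mathbb R^n$ at every point.

Fully actuated systems have $\ell=1$. Fix a layer width $\epsilon>0$.

**Definition 3.** A smooth $h:\mathbb R^n\to\mathbb R$ is *admissible* if $h(0)>\epsilon$, the layer $\{0\le h\le\epsilon\}$ is compact, $\nabla h\neq0$ on $\{h=0\}$, and $\Omega=\{h>0\}$ is connected. The zero level may be empty.

**Definition 4.** A *law of order $k$* is a feedback

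$$u=\kappa\big(x,h(x),\nabla h(x),\dots,\nabla^kh(x)\big),$$

where $\kappa$ is one fixed function, smooth for $x\ne0$ and $h>0$. The law is *universal* if, for every admissible $h$ and almost every initial state in $\Omega$, the maximal solution in $\Omega\setminus\{0\}$ tends to the origin.

A solution that reaches the origin in finite time is stopped there. In general, topology forces an exceptional set of initial states [7]. Throughout, a *ball* is an open ball whose closure misses the origin.

**Proposition 1.** *Let $x_1\neq x_2$ lie in a ball $B$, and let $\delta>0$. There is an admissible $h$, with any prescribed $h(x_1)>0$ and $\nabla h(x_1)$, that has the following property. Every path in $\Omega$ that starts near $x_1$ and tends to the origin comes within $\delta$ of $x_2$ before leaving $B$.*

*Proof.* Take a smooth compact convex body $T\subset B$ with $x_1\in\operatorname{Int}T$ and $x_2\in\partial T$. Remove from $\partial T$ a small open cap around $x_2$. A thin smooth neighborhood of the remaining closed disc is a cup that misses $x_1$ and has connected complement. Let $h$ be a defining function of this complement, with the prescribed data at $x_1$ and with $h=2\epsilon$ outside $B$. A path in $\Omega$ can leave $T$ only through the cap. ∎

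**Proposition 2.** *Suppose that the Lie algebra generated by the $g_i$ has rank less than $n$ on a nonempty open set. Then, for some admissible $h$, there is a nonempty open set of states in $\Omega$ from which no input gives convergence to the origin within $\Omega$.*

*Proof.* The rank is constant on some smaller open set. By Frobenius' theorem, there is a function $c$ on a ball with $\nabla c\ne0$ and $\mathcal L_Gc=0$. After shrinking the ball and possibly replacing $c$ by $-c$, we have $\mathcal L_fc\le0$. Hence no input increases $c$ in this ball. Apply Proposition 1 with $c(x_2)>c(x_1)$ and small $\delta$. ∎

A bracket condition is therefore needed even when the obstacles are known.

**Problem.** Under Assumption 1, decide whether a universal law exists, and determine the order that it needs.

## IV. Volume-Expanding Vector Fields

We work with closed-loop fields that have positive divergence after multiplication by a density. The first result is a flux version of Rantzer's criterion [14].

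**Proposition 3.** *Let $J$ be a smooth field on an open set $U\subset\mathbb R^n$, with $q=\operatorname{div}J>0$.*

*i) Almost every maximal forward orbit eventually stays outside each compact subset of $U$.*

*ii) Let $\Sigma\subset U$ be a compact hypersurface with unit normal $\nu$. The set $A$ of points whose forward orbit meets $\{y\in\Sigma:J\cdot\nu\ge0\}$ satisfies*

$$\int_Aq\le\int_\Sigma(J\cdot\nu)_+ .$$

*Proof.* Let $\varphi_t$ be the flow and $D_t(y)=\det D\varphi_{-t}(y)$. Liouville's formula gives $\partial_tD_t=-q(\varphi_{-t}y)D_t$. Integrating over the backward interval of existence yields

$$\int_{t\ge0} q(\varphi_{-t}y)\,D_t(y)\,dt\le1. \tag{2}$$

For compact $K\subset U$, let $\tau_K(x)$ be the time that the forward orbit of $x$ spends in $K$. A change of variables and (2) give $\int_Uq\,\tau_K\le\operatorname{vol}K$. Using a countable exhaustion of $U$, we see that almost every orbit spends finite time in every compact set.

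An orbit that visits $K$ at arbitrarily large times spends infinite time in a compact neighborhood of $K$, where its speed is bounded. An orbit with a finite existence time leaves all compact sets. This proves i).

The set $A$ is the image of $(t,y)\mapsto\varphi_{-t}y$, where $t\ge0$, $y\in\Sigma$ and $J(y)\cdot\nu(y)\ge0$. This map has absolute Jacobian $D_t(y)\,J(y)\cdot\nu(y)$. The area formula and (2) prove ii). ∎

The next result replaces any field by a horizontal one with the same divergence, using derivatives only.

**Proposition 4.** *Under Assumption 1, there is a linear differential operator $\mathcal K$ of order at most $\ell-1$, from vector fields to inputs, such that*

$$\operatorname{div}(G\mathcal KY)=\operatorname{div}Y\ \text{ for all }Y,\qquad G\mathcal KY=Y\ \text{ for horizontal }Y. \tag{3}$$

*Its coefficients are smooth, and they are analytic if $G$ is.*

*Proof.* For fields $a,b$ and a function $\phi$,

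$$\operatorname{div}(\phi[a,b])=\operatorname{div}\big(\operatorname{div}(\phi b)\,a-\operatorname{div}(\phi a)\,b\big). \tag{4}$$

Indeed, pairing either side with a test function $\psi$ gives $-\int\phi\,(\mathcal L_a\mathcal L_b-\mathcal L_b\mathcal L_a)\psi$.

Let $b_1,\dots,b_N$ list the fields $g_i$ and their right-nested brackets of length at most $\ell$. The matrix $[b_1,\dots,b_N]$ has full row rank. Its pseudoinverse gives

$$(I-GG^\dagger)Y=\sum_k\phi_kb_k,$$

with each $\phi_k$ pointwise linear in $(I-GG^\dagger)Y$. For $b_k=[g_i,b]$, identity (4) replaces $\phi_kb_k$ by multiples of $g_i$ and of the shorter bracket $b$. This preserves the divergence and costs one derivative.

After at most $\ell-1$ rounds we obtain a field $Gw$. Set $\mathcal KY=G^\dagger Y+w$. If $Y$ is horizontal, all $\phi_k$ vanish, so $w=0$. Finally, pseudoinverses of constant-rank matrices retain smoothness and analyticity. ∎

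A positive net flux through a hypersurface can be spread over it by a horizontal field.

**Proposition 5.** *Let Assumption 1 hold. Let $M$ be a compact connected smooth hypersurface without boundary, with unit normal $\nu$ and tubular neighborhood $U$. Let $J$ be smooth near $M$ with $\int_MJ\cdot\nu>0$. For each $\eta>0$, there is a smooth horizontal divergence-free field $Z$, compactly supported in $U$, with*

$$\int_M\big((J+Z)\cdot\nu\big)_-<\eta.$$

*If $J\cdot\nu>0$ on $\Gamma=\{y\in M:G^\top\nu=0\}$, one can achieve $(J+Z)\cdot\nu>0$ on all of $M$.*

*Proof.* The compact set $\Gamma$ has zero area, a fact due to Derridj [24]. To see this, suppose that it has a density point. The smooth functions $g_i\cdot\nu$ on $M$ vanish to infinite order there. Every bracket at that point is then tangent to $M$, contrary to Assumption 1.

Put $w=J\cdot\nu$. Choose a smooth $\chi:M\to[0,1]$ that vanishes near $\Gamma$ and equals one outside a small neighborhood of $\Gamma$. If this neighborhood is small enough, then

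$$c=\frac{\int_M\chi w}{\int_M\chi}>0,\qquad \int_M(1-\chi)|w|<\eta.$$

The function $\phi=\chi(c-w)$ has zero integral, and $w+\phi=(1-\chi)w+\chi c$. The negative part of $w+\phi$ thus has integral below $\eta$. If $w>0$ on $\Gamma$, a small enough neighborhood gives $w+\phi>0$. It remains to arrange $Z\cdot\nu=\phi$.

Extend $\nu$ smoothly. The horizontal field $b=GG^\top\nu$ is transverse to $M$ on $\operatorname{supp}\phi$. In a thin flow box of $b$, solve the linear equation $\operatorname{div}(\lambda b)=0$ with $\lambda\,b\cdot\nu=\phi$ on $M$. Multiply $\lambda b$ by a cutoff in the flow time that equals one near time zero. This gives a horizontal field $Z_0$, compactly supported in $U$, that is divergence-free near $M$ and has normal component $\phi$.

On each of the two connected halves $U^\pm$ of $U\setminus M$, the function $\operatorname{div}Z_0$ has compact support and integral $\mp\int_M\phi=0$. By (F1), it equals $\operatorname{div}Y^\pm$ with $Y^\pm$ compactly supported in $U^\pm$. Take $Z=Z_0-G\mathcal K(Y^++Y^-)$. Since $\mathcal K$ does not enlarge supports, $Z=Z_0$ near $M$. ∎

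## V. Universal Control Design

### A. Control Law and Almost Global Convergence

The design starts from a controller for the system without obstacles.

**Definition 5.** A *nominal pair* consists of a feedback $r$ and a density $\rho>0$, both smooth on $\mathbb R^n\setminus\{0\}$, such that $J_0=\rho(f+Gr)$ satisfies

$$q:=\operatorname{div}J_0>0,\qquad\int_{\partial D_k}(J_0\cdot\nu)_+\to0. \tag{5}$$

Here $(D_k)$ is some increasing sequence of compact smooth domains whose interiors cover $\mathbb R^n$, and $\nu$ is the outer normal.

**Proposition 6.** *Every CLF controller belongs to a nominal pair. Under Assumption 1, a nominal pair exists even without a CLF. If $f$ and $G$ are also analytic, it can be chosen analytic on $0<|x|<1$.*

*Proof.* Under a CLF controller, each nonzero orbit crosses $\{V=1\}$ exactly once, transversally. Use the crossing point $y$ and the signed time $t$ since the crossing as coordinates, so that $f+Gr=\partial_t$. Define $\rho$ by $\rho\,dx=e^t\,dy\,dt$. Then $q=\rho$, and (5) holds with $D_k=\{V\le k\}$.

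In general, let $J_*=-x/|x|^{n+1}$ and $r_*=\mathcal K(J_*-f)$. By (3),

$$\operatorname{div}(f+Gr_*)=\operatorname{div}J_*=|x|^{-n-1}.$$

The fields $f+Gr_*$ and $J_*$ also have equal flux through each sphere $|x|=k$. To check this, modify $J_*$ near the origin to make it smooth, and use (3) and the divergence theorem. The net flux is therefore inward.

For each integer $k\ge2$, apply Proposition 5 to this sphere with the inner normal and $\eta=1/k$. We obtain fields $Z_k$ supported in $\big||x|-k\big|<1/2$. Then $r=r_*+\sum_kG^\dagger Z_k$ and $\rho=1$ form a nominal pair, with the stated analyticity. ∎

Let $\Phi_1,\Phi_2,\dots$ enumerate the skew $n\times n$ matrices whose entries are polynomials in $x$ with rational coefficients. Every smooth skew field is the limit of a subsequence, locally uniformly with all derivatives. Let $\chi_j$ be a smooth bump function supported in $(2^{-j}\epsilon,2^{1-j}\epsilon)$ and equal to one near the midpoint $s_j$ of this interval. Define

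$$\Psi(x,s)=\sum_{j\ge1}\chi_j(s)\Phi_j(x),\qquad u=r(x)+\frac1{\rho(x)}\,\mathcal K\Big(\operatorname{div}\big[\Psi(x,h(x))\big]\Big). \tag{6}$$

At most one summand is active at any state, and

$$\operatorname{div}\big[\chi_j(h)\Phi_j\big]=\chi_j(h)\operatorname{div}\Phi_j+\chi_j'(h)\,\Phi_j\nabla h. \tag{7}$$

The last term is orthogonal to $\nabla h$. For a fully actuated system, it is a null-space input of the kind introduced in [1]. It cancels exactly the divergence created by scheduling the first term on $h$.

**Theorem 1.** *Let Assumption 1 hold and let $(r,\rho)$ be a nominal pair. Then (6) is a law of order $\ell$ that equals $r$ on $\{h\ge\epsilon\}$. For every admissible $h$:*

*i) almost every solution starting in $\Omega$ remains in $\Omega$ and tends to the origin, so the law is universal;*

*ii) if $h$ is a strict CBF, then $\inf_th(x(t))>0$ along every solution starting in $\Omega$;*

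*iii) if $r$ is a CLF controller, then all solutions are bounded and the origin is asymptotically stable.*

*Proof.* The order and the agreement with $r$ follow from (6), (7) and Proposition 4. On $\Omega\setminus\{0\}$, the closed-loop system has the same oriented orbits as

$$J=J_0+G\mathcal K\operatorname{div}[\Psi(x,h(x))].$$

By (3) and skew symmetry, $\operatorname{div}J=q>0$ for every $h$.

*Net flux.* Let $M$ be one of the finitely many components of $\{h=0\}$, and let $\nu=\nabla h/|\nabla h|$. By the Jordan–Brouwer theorem, $M$ has two sides. The connected set $\Omega$ lies on the side into which $\nu$ points, and so does the origin. Let $O$ be the other side.

If $O$ is bounded, then $\int_MJ_0\cdot\nu=\int_Oq>0$. Otherwise, for large $k$,

$$\int_MJ_0\cdot\nu=\int_{O\cap D_k}q-\int_{\partial D_k}J_0\cdot\nu,$$

which is positive by (5).

*Shielding levels.* Fix $\eta>0$. Apply Proposition 5 to each component, using disjoint neighborhoods, and add the results. This gives a horizontal divergence-free field $Z$ with

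$$\int_{\{h=0\}}\big((J_0+Z)\cdot\nu\big)_-<\eta.$$

Write $Z=\operatorname{div}\Phi$ by (F1), and take a subsequence along which $\Phi_j\to\Phi$. Near $M_j=\{h=s_j\}$ we have $J=J_0+G\mathcal K\operatorname{div}\Phi_j$. The right side converges uniformly on the layer to $J_0+G\mathcal KZ=J_0+Z$. Since the layer is compact and zero is a regular value, $M_j$ converges smoothly to $\{h=0\}$. Thus, for large $j$ in the subsequence,

$$\int_{M_j}(J\cdot\nu)_-<\eta. \tag{8}$$

*Convergence.* Let $A$ be the set of initial states along whose forward orbit $\inf h=0$. For all large $j$, such an orbit meets $M_j$ at a point where $J\cdot\nu\le0$. Proposition 3 ii), inequality (8) and Fatou's lemma give $\int_Aq\le\eta$. Since $\eta$ is arbitrary, $A$ has measure zero.

For large $k$, the set $\partial D_k\cap\Omega$ is a compact hypersurface, possibly empty, on which $J=J_0$. The same argument and (5) show that the unbounded orbits have measure zero.

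Every remaining orbit stays in a compact subset of $\Omega$. By Proposition 3 i) on $\Omega\setminus\{0\}$, almost all of them tend to the origin. This proves i).

If $h$ is strict, then $J_0\cdot\nu=\rho f\cdot\nu>0$ at boundary points where $G^\top\nu=0$. The last claim of Proposition 5 then gives $J\cdot\nu>0$ on infinitely many $M_j$. The corresponding sets $\{h\ge s_j\}$ are forward invariant and cover $\Omega$, proving ii).

Finally, the law equals $r$ near the origin and outside a compact set. For a CLF controller, $V$ therefore decreases in both regions, proving iii). ∎

*Remark.* The inputs in (6) may grow without bound as $h\to0$, and they need not satisfy a prescribed CBF inequality. If $f$ is horizontal, as for fully actuated and driftless systems, that inequality can be restored. Given a locally Lipschitz class-$\mathcal K$ function $\alpha$, multiply the closed-loop field $X$ by $\alpha(h)/\max\{\alpha(h),-\nabla h^\top X\}$. This positive, locally Lipschitz factor preserves the orbits and gives $\dot h\ge-\alpha(h)$.

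### B. Derivatives That Cannot Be Removed

To obtain lower bounds, we regard the barrier as an input chosen by an adversary. A universal law must follow every corridor, which lets the adversary steer the state. We first show that such steering produces a loop without self-intersections.

Let $\mathcal W\subset\mathbb R^n\times\mathbb R^d$ be open, write $z=(x,w)$, and consider

$$\dot z=v_0Y(z)+Ev,\qquad v_0>0, \tag{9}$$

with piecewise smooth inputs $(v_0,v)$. Here $Y$ is analytic with nowhere zero $x$-component, and the constant matrix $E$ acts only on $w$. Call (9) *transitive* if any nonempty open set can be joined to any other by a trajectory. A *local first integral* is a smooth function $c$ on a nonempty open set with $dc\neq0$, $dc\,Y=0$ and $dc\,E=0$.

**Proposition 7.** *Let $n\ge3$, let (9) be transitive, and let the nonempty open set $U\subset\mathcal W$ carry no local first integral. Then there is a smooth periodic trajectory that meets $U$, has an embedded $x$-component, and has a linearization that is controllable over one period.*

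*Proof.* *A closed trajectory.* We follow Krener's argument [25]. Consider compositions $\varphi^k_{t_k}\circ\dots\circ\varphi^1_{t_1}(z_0)$ of constant-input flows inside $U$, with all $t_i>0$. Take the largest $k$ for which some composition has rank $k$ in $t$.

Suppose that $k<n+d$. Vary $z_0$ through $n+d-k$ parameters $c$ so that $(t,c)$ are coordinates near the endpoint. Every constant-input field is tangent to the level sets of $c$, since otherwise appending its flow would raise the rank. A component of $c$ is then a local first integral. Hence $k=n+d$.

By the implicit function theorem, the two ends of this arc have neighborhoods $U_0,U_1$ such that each point of $U_0$ is joined to each point of $U_1$ by a full-rank arc. Transitivity supplies a trajectory from $U_1$ to $U_0$. We obtain a closed trajectory, which we rescale to period one. Its endpoint map is a submersion with respect to the input.

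*An analytic trajectory.* The endpoint map of (9) is $C^1$ in the initial state and the $L^2$ input. Its derivative is therefore onto on some finite-dimensional space of trigonometric polynomials. Replace the input by a Fejér mean of high order, which preserves the positive lower bound on $v_0$. Close the trajectory again by a small correction in that space.

The new periodic trajectory is analytic, meets $U$, and has a controllable linearization. This linearization is controllable on every subinterval. Indeed, an adjoint solution that annihilates the input directions on a subinterval does so everywhere, by analyticity.

*Removing self-intersections.* The curve $x(t)$ is an immersion. Hence, for some $\delta>0$, no $C^1$-nearby loop has a double point at distinct times less than $\delta$ apart on the circle.

Perturb the initial state, and perturb the input within a finite-dimensional space $\mathcal P$ of smooth periodic functions containing the space above. The nearby periodic trajectories form a manifold $\mathcal M$. For $t_1\ne t_2$, the linearization is controllable on both arcs between these times. The evaluation $(z(t_1),z(t_2))$ is therefore a submersion on $\mathcal M$ at our trajectory if $\mathcal P$ is large enough. By compactness, one $\mathcal P$ and one neighborhood in $\mathcal M$ serve for all pairs at least $\delta/2$ apart.

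For pairs more than $\delta/2$ apart, the equation $x(t_1)=x(t_2)$ thus defines a manifold of dimension $\dim\mathcal M+2-n<\dim\mathcal M$. Its projection to $\mathcal M$ has measure zero. Any sufficiently close trajectory outside this projection has the required properties. ∎

A law is *analytic over a ball $B$* if its closed-loop field $f+G\kappa$ is real analytic in all arguments of $\kappa$ whenever $x\in B$.

**Theorem 2.** *A law that is analytic over some ball is not universal in either of the following cases:*

*a) $n\ge3$ and the law has order $0$;*

*b) $n=3$, $m=2$, $f=0$, the fields $g_1,g_2,[g_1,g_2]$ are everywhere independent, and the law has order $1$.*

*Proof.* Suppose that the law is universal and analytic over $B$. Write its closed-loop field as $X(x,s,p)$ on $B\times(0,\infty)\times\mathbb R^n$, where $s$ and $p$ stand for $h$ and $\nabla h$. In case a), $X$ does not depend on $p$. Let $\mathcal Z=\{X=0\}$, let $\mathcal O$ be its complement, and put $e=X/|X|$ on $\mathcal O$. Universality implies $\mathcal O\neq\emptyset$.

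A positive smooth function given near a compact subset of $B$ agrees near that subset with an admissible barrier. To reach a contradiction, it suffices to find such a function that traps an open set.

*Step 1: transitivity.* On $\mathcal O$, consider

$$\dot x=v_0e,\qquad\dot s=v_0\,p\cdot e,\qquad\dot p=v. \tag{10}$$

A nonconstant closed-loop arc in $B$ lifts to the trajectory $(x,h(x),\nabla h(x))$ of (10). Let $R$ be the set reachable from a given nonempty open subset of $\mathcal O$. It is open, because the flow of a fixed input is a local diffeomorphism. Fix $(x_1,s_1,p_1)\in R$.

Apply Proposition 1 with $h(x_1)=s_1$ and $\nabla h(x_1)=p_1$. The lifts of all states near $x_1$ lie in $R$, and some of these states converge to the origin. Since $x_2$ and $\delta$ are arbitrary, the projection of $R$ is dense in $B$.

Next, take any $s_2>0$ and $p_2$. Choose a positive $h$ with data $(s_1,p_1)$ at $x_1$ that equals $s_2+p_2\cdot(x-x_1)$ near a small sphere around $x_1$. Some state near $x_1$ reaches that sphere. Shrinking the sphere shows that $(x_1,s_2,p_2)\in\overline R$.

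Together, these facts show that $R$ is dense, so (10) is transitive. In particular, $\mathcal O$ is connected. By (F2), $\mathcal Z$ has codimension at least two. By Sard's theorem, so does its fiber over almost every $(x,s)$.

*Step 2: the case $e_p\equiv0$, which includes a).* Almost every fiber of $\mathcal O$ is connected, so $e$ is constant on it. By continuity, $e=e(x,s)$ on the open projection $\mathcal W$ of $\mathcal O$. The system

$$\dot x=v_0e(x,s),\qquad\dot s=v$$

is transitive on $\mathcal W$ by Step 1.

A local first integral of this system has the form $c(x)$ on a small box. It satisfies $\nabla c\cdot X=0$ for $s$ in an interval, hence for all $s$ by analyticity. It would thus be conserved in a small ball for every barrier. This contradicts universality and Proposition 1 with $c(x_1)\ne c(x_2)$.

Proposition 7 now gives a periodic trajectory $(x(t),s(t))$. Since $x(t)$ is embedded, there is a positive smooth $h_0$ with $h_0(x(t))=s(t)$. Linearize $\dot x=e(x,h_0(x)+\sigma)$ along this orbit, modulo the tangent direction. Proposition 7 implies that the result is controllable by $\sigma$. By (F3), it is stabilized by a periodic feedback $\sigma=k(t)\cdot\xi$, where $\xi$ is the state variation and $k(t)\perp e$.

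Choose $h$ with $h=h_0$ and $\nabla h=\nabla h_0+k$ on the orbit. Then $e(x,h(x))$ has an attracting periodic orbit. Near it, the closed-loop field is a nonnegative multiple of $e(x,h(x))$, so an open set is trapped.

Only case b) with $e_p\not\equiv0$ remains. Let $\omega(x)$ be a smooth unit normal to the range of $G$, and put $e^\perp=\omega\times e$. Since $e$ is a horizontal unit vector, $e_p=e^\perp\gamma^\top$ for a smooth vector function $\gamma\not\equiv0$.

*Step 3: $\gamma$ and $e$ are independent on a nonempty open set $U\subset\mathcal O$.* A local first integral of (10) in $U$ has the form $c(x,s)$ on a small box. It satisfies $\mu\cdot e=0$, where $\mu=c_x+c_sp$. Differentiating in $p$ gives

$$c_s\,e+(\mu\cdot e^\perp)\gamma=0.$$

Thus $c_s=0$, and $c_x$ annihilates both $e$ and $e^\perp$. Then $\mathcal L_Gc=0$, and the bracket condition forces $dc=0$. So $U$ carries no local first integral.

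Proposition 7 gives a periodic trajectory through $U$ with embedded $x$-component. Since $\dot s=p\cdot\dot x$, there is a positive smooth $h_0$ with value $s(t)$ and gradient $p(t)$ along it. We may change its Hessian there by any smooth periodic symmetric $H(t)$ with $He=0$. This adds $e^\perp(H\gamma)^\top$ to the linearization of $\bar e=e(x,h_0,\nabla h_0)$.

While the trajectory is in $U$, the component $\bar\gamma$ of $\gamma$ orthogonal to $e$ is nonzero. Any $k\perp e$ then equals $H\gamma$ for

$$H=\frac{k\bar\gamma^\top+\bar\gamma k^\top}{|\bar\gamma|^2}-\frac{(k\cdot\bar\gamma)\,\bar\gamma\bar\gamma^\top}{|\bar\gamma|^4}.$$

The fields $\bar e$ and $\omega\times\bar e$ span $\mathbb R^3$ together with their bracket. Hence the transverse linearization with input direction $e^\perp$ is controllable on every subinterval. Multiply this direction by a nonzero bump function supported at times when the trajectory is in $U$, and apply (F3). The corresponding $H$ makes the orbit attracting, so an open set is trapped.

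*Step 4: $\gamma$ is everywhere a multiple of $e$.* Fix $(x,s)$, and for $X(p)\neq0$ define the plane

$$\Pi(p)=\{p':(p'-p)\cdot e(p)=0\}.$$

Along a line $p+td$ in this plane, the derivative $e^\perp(\gamma\cdot d)$ of $e$ is $O(|e-e(p)|)$. By Gronwall's inequality, $e$ is constant for small $t$. By analyticity, $X$ is a multiple of $e(p)$ on all of $\Pi(p)$.

Since $\gamma\not\equiv0$, there are $p_1,p_2$ and a box around some $(x_0,s_0)$ on which $e(p_1)$ and $e(p_2)$ are independent. On this box,

$$\Pi(p_1)\cap\Pi(p_2)=a(x,s)+\mathbb R\,\omega(x)$$

for a smooth function $a$. For $p$ near $p_2$, the set $\Pi(p_1)\cap\Pi(p)$ is a parallel line on which $X=0$. For almost every $(x,s)$, the fiber of $\mathcal Z$ has dimension at most one, so this line cannot move with $p$. Hence $(p-a)\cdot X=0$ for $p$ near $p_2$. By continuity and analyticity, this holds on the whole box and for all $p$.

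It follows that $X=0$ on the line and $X=\lambda\,\omega\times(p-a)$ off it. The part of $\mathcal O$ over the box is connected, so $\lambda$ has one sign there. Orient $\omega$ so that $\lambda\ge0$. While $(x,h(x))$ lies in the box, the closed-loop field is a nonnegative multiple of

$$W(x)=\omega(x)\times\big(\nabla h(x)-a(x,h(x))\big).$$

Prescribe $h(x_0)=s_0$, $\nabla h(x_0)=a+\tau\omega$ and $\nabla^2h(x_0)=H$. Then $W(x_0)=0$, and for horizontal $\xi$,

$$DW(x_0)\xi=\omega\times\big(H-\tau D\omega-a_x-a_sa^\top\big)\xi.$$

The compression of $D\omega$ to the horizontal plane is not symmetric, because $\omega\cdot[g_1,g_2]\ne0$. By choosing $\tau$ and the symmetric matrix $H$, we can therefore make $DW(x_0)=-I$ on that plane.

Let $y(x)\in\mathbb R^2$ be the components of $W$ in an orthonormal horizontal frame. Along $W$, we have $|\dot x|=|y|$ and $\dot y=(-I+o(1))y$ as $x\to x_0$. Orbits starting near $x_0$ thus have length $O(|y(0)|)$ and remain near $x_0$. An open set is again trapped, and all cases are exhausted. ∎

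**Theorem 3.** *Let $f$ and $G$ be analytic. Among universal laws that are analytic over some ball, the least order is exactly $1$ for fully actuated systems with $n\ge3$. It is exactly $2$ for the systems in Theorem 2 b).*

*Proof.* Theorem 2 gives the lower bounds. These systems satisfy Assumption 1 with $\ell=1$ and $\ell=2$, respectively, so it remains to make (6) analytic over a ball.

Take the analytic nominal pair of Proposition 6 and a ball $B\subset\{|x|<1\}$. By (F4), there is an analytic skew $\widetilde\Psi$ on $\mathbb R^n\times(0,\infty)$ whose derivatives of orders $0,\dots,\ell$ differ from those of $\Psi$ by at most $s$. Let $\beta(x)$ be a smooth cutoff that equals one on $B$ and has compact support away from the origin. Replace $\Psi$ in (6) by $\Psi+\beta(\widetilde\Psi-\Psi)$.

The new law has order $\ell$ and is analytic over $B$. Its field $J$ still has divergence $q$ and still equals $J_0$ outside a bounded set. On $M_j$ it changes by $O(s_j)$. The proof of Theorem 1 i) therefore applies unchanged. ∎

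*Remark.* Theorem 2 uses the freedom to choose the values of the barrier inside the safe set. It makes no claim about laws that need only work for distance functions, or about laws that are analytic over no ball.

## VI. Evaluation

We evaluate the design analytically on three systems.

**Case 1.** The experiments in [1] use $\dot x=x+u$ in the plane. In any dimension $n\ge2$, the choices $r=-2x$ and $\rho=|x|^{-n-1}$ form a nominal pair. The law (6) becomes

$$u=-2x+|x|^{n+1}\sum_j\big(\chi_j(h)\operatorname{div}\Phi_j+\chi_j'(h)\Phi_j\nabla h\big).$$

Every admissible barrier is strict here. Hence all solutions starting in $\Omega$ are safe, and the origin is almost globally asymptotically stable. With $\epsilon=1$, this covers the disc and the concave obstacle of [1]. The same formula covers smooth spirals, bottles and knotted obstacles without retuning.

**Case 2.** The nonholonomic integrator has $f=0$, $g_1=(1,0,-x_2)^\top$ and $g_2=(0,1,x_1)^\top$. Identity (4) gives the operator

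$$\mathcal KY=\big(Y_1+\mathcal L_{g_2}\phi,\;Y_2-\mathcal L_{g_1}\phi\big),\qquad\phi=\tfrac12(Y_3+x_2Y_1-x_1Y_2),$$

which satisfies (3). This system has no continuous static asymptotic stabilizer [26], so Theorem 1 asserts convergence without Lyapunov stability. By Theorem 3, the Hessian of $h$ is sufficient for universality, and it is necessary among laws that are analytic over a ball.

**Case 3.** Add the drift $f=(0,0,-x_3)^\top$ to Case 2. The feedback $r=-(x_1,x_2)$ gives $\dot x=-x$, so it is a CLF controller, and we may take $\rho=|x|^{-4}$. With the operator of Case 2, the law (6) makes the origin asymptotically stable. For every admissible barrier, almost every state of $\Omega$ converges safely, although the system is underactuated and its drift cannot be canceled.

These guarantees are qualitative. A suitable $\Phi_j$ may occur late in the enumeration, and we give no bound on clearance or convergence time.

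## VII. Conclusion

For smooth systems with unconstrained inputs and constant input rank, brackets of length $\ell$ that span the state space allow one pointwise law of order $\ell$ to give safe almost global convergence for every admissible barrier. The law uses a null-space term to pass between controllers while expanding volume. Among laws analytic over a ball, its order is optimal for analytic fully actuated systems of dimension at least three and for the nonholonomic integrator. The least order for longer brackets, and lower bounds without analyticity, remain open.
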